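\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bPsi}{\mathbf{\Psi}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rad}{rad}

\begin{document}
\title{\bf A Polygon--Circle Paradox for the\\ Delaunay Triangulation Learner}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the shape of the feature space affects the convergence rate of the curvature-regularized Delaunay triangulation learner (DTL) of Liu and Yin. In the plane it does. Up to logarithmic factors, the in-sample squared error for a $C^2$ regression function on a disc is at most the minimax rate $n^{-2/3}$. On a square, or any convex polygon, the smallest error over all tuning parameters is exactly of order $n^{-17/27}$, unless the function is affine along every side. The loss is caused by the long Delaunay edges that run along a straight boundary.
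\end{abstract}

\noindent{KEY WORDS:} Boundary effect, Curvature regularization, Locking, Minimax rate, Nonparametric regression.

\section{Introduction}
Many learners build a mesh or a graph on the data and then penalize the roughness of the fit on it. Their tuning is usually guided by a continuum analogy: a discrete curvature penalty resembles a bending energy, so the fit should behave like a thin-plate spline. The Delaunay triangulation learner (DTL) of \citet{LY} is a method of this kind. It is linear on each Delaunay triangle, and its penalty, the total discrete curvature, compares the normal vectors around each data point.

This penalty takes no account of the size or shape of a triangle. Near the boundary of the data, Delaunay triangles are long and thin, so it is natural to ask whether the shape of the boundary affects the accuracy of the whole fit. The continuum analogy suggests that it affects only constants. We show that it changes the exponent. For two features, a convex feature space $K$ and a $C^2$ regression function $f$, the in-sample squared error of the global minimizer behaves as follows, up to powers of $\log n$.
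\begin{itemize}
\item[(1)] For every $K$, a suitable tuning parameter gives error at most $n^{-17/27}$ (Theorem \ref{thm:upper}).
\item[(2)] If $\partial K$ contains a segment along which $f$ is not affine, no tuning parameter does better, even one chosen with knowledge of $f$ and the data (Theorem \ref{thm:lower}).
\item[(3)] If $K$ is the unit disc, or a polygon on each side of which $f$ is affine, the minimax rate $n^{-2/3}$ is attained (Theorem \ref{thm:upper}).
\end{itemize}
Thus the DTL is not rate optimal on the unit square, the planar case of the setting of \citet{LY}. There it learns their example $x_1x_2$ at the rate $n^{-2/3}$, but the rotated saddle $x_1^2-x_2^2$ only at the rate $n^{-17/27}$. It learns $\|x\|^2$ at the minimax rate on a disc, and on no polygon inscribed in that disc. Our title refers to Babu\v{s}ka's paradox, in which simply supported polygonal plates fail to approximate a circular one \citep{BP}.

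\section{Delaunay Triangulation}
Let $X_1,\ldots,X_n$ be points of the plane in general position. We call a set empty if it contains none of them.
\begin{definition}
The Delaunay triangulation consists of the triangles with vertices among the $X_i$ whose open circumdiscs are empty.
\end{definition}
Below, triangles and edges are always those of this triangulation. Two points are joined by an edge exactly when their Voronoi cells meet. Extreme edge lengths and degrees for random points, away from the boundary, were studied by \citet{BEY}. We will need cruder estimates that hold up to the boundary.

We use two standard facts. First, any two sample points $x,y$ are joined by a path of edges in the closed disc with diameter $[x,y]$ \citep{DFS}. To see this, list the Voronoi cells met by $[x,y]$, and note that the site nearest to $z\in[x,y]$ is within $\min(|z-x|,|z-y|)$ of $z$. We call this the \emph{direct path}.

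Second, let $T$ have diameter $\ell_T$, smallest altitude $h_T$ and circumradius $\rad(T)$. Let $G_T(g)$ be the gradient of the affine interpolant of $g$ on $T$. For any angle $\alpha$ of $T$ and any $x\in T$,
\begin{gather}
|G_T(g)|\le \frac{3\max_{\rm vertices}|g|}{h_T},\qquad
|G_T(g)|\le \frac{2\,{\rm Lip}(g|_T)}{\sin\alpha},\label{eq:grad}\\
|G_T(g)-\nabla g(x)|\le 4\rad(T)\sup_T\|\nabla^2g\|.\label{eq:circ}
\end{gather}
The first bound follows from barycentric coordinates, and the second from the slopes along two edges. The circumradius bound \eqref{eq:circ} is the second bound applied to $g$ minus its tangent plane at $x$, with $\alpha$ the largest angle.

\section{Delaunay Triangulation Learner}
\subsection{Formalization}
Let $K\subset\mathbb R^2$ be compact and convex with nonempty interior, and fix $f\in C^2(K)$. The $X_i$ are i.i.d.\ with a density bounded away from zero and infinity on $K$. We observe $y_i=f(X_i)+\eps_i$, where the $\eps_i$ are i.i.d.\ $N(0,\sigma^2)$, independent of the design, and $\sigma>0$.

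For $\bPsi=(\psi_1,\ldots,\psi_n)$, let $F$ be the piecewise linear function with $F(X_i)=\psi_i$, and let $G_T$ be its gradient on $T$. The up-norm vector of $T$ is $\bn_T=\bn(G_T)$, where $\bn(G)=(-G,1)/\sqrt{1+|G|^2}$. Suppose that $X_i$ belongs to $m_i$ triangles. The regularization function of \citet[equation (3.3)]{LY} is $R(\bPsi)=\sum_{i=1}^n r_i$, where
\begin{equation}\label{eq:ri}
r_i=1-\binom{m_i}{2}^{-1}\sum_{\{T,T'\}}\bn_T\cdot\bn_{T'}
=\frac{1}{m_i(m_i-1)}\sum_{\{T,T'\}}|\bn_T-\bn_{T'}|^2.
\end{equation}
The sums run over pairs of triangles at $X_i$, and we set $r_i=0$ if $m_i=1$. Since $\bn$ is $1$-Lipschitz, every $q\in\mathbb R^2$ satisfies
\begin{equation}\label{eq:rup}
r_i\le 2\max_{T\ni X_i}\min\{1,|G_T-q|^2\}.
\end{equation}

\subsection{Optimization}
The DTL with squared loss and tuning parameter $\lambda\ge0$ is any global minimizer $\hat\bPsi_\lambda$ of
\[
\sum_{i=1}^n(y_i-\psi_i)^2+\lambda R(\bPsi).
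\]
A minimizer exists because $R$ is continuous and bounded. Uniqueness is not assumed. We identify a function with its vector of values at the $X_i$, and write $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$ and $\|u\|_n^2=\langle u,u\rangle_n$. For a given $\bPsi$ we put
\[
u=\bPsi-f,\qquad \delta=\|u\|_n,\qquad \|u\|_Q^2=n^{-1}\sum_{X_i\in Q}u_i^2 .
\]

\subsection{Boundary Locking}
\begin{definition}
The pair $(K,f)$ is \emph{locking} if $\partial K$ contains a line segment on which $f$ is not affine.
\end{definition}
Here is an informal explanation of the exponent. Along a straight side there are edges of all lengths, and $F$ is affine on each of them. If the fit bends along the side, a thin triangle passing over the bend becomes very steep, at a cost of roughly one unit of $R$. A budget of $k$ therefore buys a broken line with about $k$ pieces, which misses $f$ by $k^{-2}$. Returning to $f$ within distance $w$ of the side takes bending energy $k^{-4}w^{-3}$, so $w$ is at least $k^{-5/3}$. The squared error is then $k^{-4}w=k^{-17/3}$. Balancing this against the penalty $\lambda k/n$ and the variance $(n\lambda)^{-1/2}$ gives $k=n^{1/9}$, $\lambda=n^{7/27}$ and error $n^{-17/27}$.

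\section{Theoretical Properties}
We begin with the geometry of the mesh, and then show that a fit with small curvature is close to a plane, however steep it is. These facts give the exact trade-off between curvature and approximation error, from which the statistical rates follow.

Let $L=\log n$. Positive constants $c,C$ may depend on $K$, $f$, $\sigma$ and the density bounds. We write $A\lesssim B$ if $A\le L^CB$ for large $n$, and $A\approx B$ if also $B\lesssim A$. A quantity is \emph{small} if it is at most $L^{-C}$ for a sufficiently large fixed $C$. Increasing this $C$ does not affect the exponents in the conclusions of Lemmas \ref{lem:local} and \ref{lem:patch}. \emph{All statements hold on one event whose probability tends to one, simultaneously for all $\bPsi$, $\lambda$ and the other parameters that appear.}

\subsection{Geometrical Asymptotic Properties}
The \emph{depth} $d(x)$ of $x\in K$ is its distance to $\partial K$. It is concave, so its level curves are convex, and the coarea formula gives
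\begin{equation}\label{eq:layer}
|\{d\le t\}\cap B(x,\ell)|\le 2\pi t\ell .
\end{equation}
Put $\rho=C_0\sqrt{L/n}$, with $C_0$ a large constant, and $D=L^2\rho$. A triangle is \emph{inner} if it contains a point of depth at least $\rho$, and \emph{outer} otherwise.

\begin{lemma}\label{lem:mesh}
\begin{itemize}
\item[(a)] Every convex set $A$ contains at most $C(n|A|+L)$ sample points. If $A\subset K$ and $|A|\ge\rho^2/10$, its interior contains at least $cn|A|$.
\item[(b)] The closure of an empty open disc of radius at least $\rho/2$ contains no point of depth at least $\rho$. Hence such points are interior to the convex hull of the sample, and inner triangles have $\rad(T)<\rho/2$.
\item[(c)] Every edge $e$ satisfies $|e|\min\{|e|,\max_e d\}\le\rho^2$.
\item[(d)] For fixed $C$, the triangles meeting any disc of radius $CD$ have $\lesssim1$ vertices in total. In particular, $m_i\lesssim1$.
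\end{itemize}
\end{lemma}
\begin{proof}
(a) By the relative Vapnik--Chervonenkis inequality \citep[Theorem 5.1]{BBL}, every rectangle of probability $\pi_0$ contains between $n\pi_0/2-CL$ and $2n\pi_0+CL$ points. A planar convex body lies between two rectangles of comparable area.

(b) Otherwise, shrinking the disc about that point gives an empty disc of radius $\rho/2$ inside $K$.

(c) One of the open half-discs with diameter $e$ is empty. Let $m$ be the midpoint of $e$. The closure of this half-disc contains a triangle in $K$ with base $e$ and height $\min\{|e|/2,d(m)\}$. Concavity gives $d(m)\ge\max_ed/2$, and (a) applies.

(d) Let $y$ be a vertex of a triangle meeting $B(x,CD)$, with $|y-x|>2CD$. Some edge at $y$ has length at least $|y-x|/2>\rho$, so $|y-x|\,d(y)\le2\rho^2$. By \eqref{eq:layer}, all the vertices in question lie in a deterministic set of area $O(D^2+L\rho^2)$. Apply Chernoff's bound and a union bound over $x$ in a $\rho$-net, enlarging $C$ to cover the other centers.
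\end{proof}
By covering with discs, (a) also shows that $\{d\le t\}\cap B(x,\ell)$ contains $O(nt\ell)$ sample points whenever $\rho\le t\le C\ell$.

\subsection{Geometrical Rigidity Properties}
Let $K^\circ=\{d\ge10D\}$. Fix $C_1\ge10$ so that every point of $K$ is within $C_1D$ of a sample point in $K^\circ$, and define
\[
\omega(z)=\sum_{|X_i-z|\le2C_1D}\sqrt{r_i}.
\]
Two triangles at $X_i$ have normals within $m_i\sqrt{r_i}$ of each other. Following a direct path, we obtain
\begin{equation}\label{eq:osc}
|\bn_T-\bn_{T'}|\lesssim\omega(z)\quad\text{if $T$ and $T'$ each have a vertex in $B(z,C_1D)$.}
\end{equation}
Steep planes can have close normals and very different slopes. The next lemma shows that a random mesh prevents the fit from exploiting this.

\begin{lemma}\label{lem:local}
Let $z\in K^\circ$ and let $\omega(z)$ be small. There is a vector $G(z)$ such that, with $S(z)=1+|G(z)|$,
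\[
|F(x)-F(z)-G(z)\cdot(x-z)|\lesssim\omega(z)S(z)D\qquad\text{for }x\in B(z,2D).
\]
Moreover, some triangle meeting $B(z,D)$ has $|G_T|\le CS(z)$.
\end{lemma}
\begin{proof}
The disc $B(z,9D)$ is covered by inner triangles whose normals differ by at most some $\omega'\lesssim\omega(z)$. Let $G_0$ be the gradient on a triangle containing $z$. If $|G_0|\le1$, all gradients in the disc are within $C\omega'$ of $G_0$, and we take $G(z)=G_0$.

Otherwise use orthonormal coordinates $(s,t)$ centered at $z$, with the $t$-axis along $G_0$. In the disc, $F_t>0$ and $|F_s|\le2\omega'F_t$. With $\varphi(t)=F(0,t)$ and $\eta=10\omega'D$, this gives
\begin{equation}\label{eq:sand}
\varphi(t-\eta)\le F(s,t)\le\varphi(t+\eta)\qquad(|s|,|t|\le5D).
\end{equation}
Put $\kappa=\rho^2/D=D/L^4$ and let $|t_0|\le3D$. The rectangle $\{|s|\le2D,\ |t-t_0|\le\kappa\}$ contains $O(L)$ sample points. Since $D=L^2\rho$, some point $(s,t_0)$ with $|s|\le D$ is farther than $\rho$ from all of them. A triangle containing it has no vertex with $|t-t_0|\le\kappa$, so one of its edges crosses this whole slab.

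On that edge $F$ is an affine function of $t$, with slope $m(t_0)$, say. By \eqref{eq:sand}, $m(t_0)>0$, and $\varphi$ is within $m(t_0)\eta$ of this affine function for $|t-t_0|\le\kappa/2$. Let $t_0$ run through the multiples of $\kappa/2$. Consecutive intervals overlap in length $\kappa/2$, so consecutive slopes have ratio $1+O(\eta/\kappa)$. All slopes are therefore $m(0)\{1+O(\eta D/\kappa^2)\}$, and
\[
|\varphi(t)-\varphi(0)-m(0)t|\le Cm(0)\eta D^2/\kappa^2\lesssim m(0)\omega(z)D\qquad(|t|\le3D).
\]
Take $G(z)=m(0)G_0/|G_0|$ and use \eqref{eq:sand} again. Finally, $\varphi(D)-\varphi(0)\le2m(0)D$, so some triangle on this segment has $F_t\le2m(0)$.
\end{proof}

A \emph{patch} is a set $Q=K\cap B(x,w)$ with $x\in K$ and $C_2D\le w\le1$. We choose $C_2\ge2C_1$ so large that the convex set $Q^\circ=Q\cap K^\circ$ always contains a disc of radius $cw$. Put $R(Q)=\sum_{|X_i-x|\le2w}r_i$.

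\begin{lemma}\label{lem:patch}
Suppose that $R(Q)\le\theta^2$ with $\theta$ small. There is an affine function $A$ such that, with $S_Q=1+|\nabla A|$, the following hold.
\begin{itemize}
\item[(a)] $|F-A|\lesssim\theta S_Qw$ on $Q^\circ$. For each $z\in Q^\circ$, some triangle meeting $B(z,D)$ has $|G_T|\le CS_Q$.
\item[(b)] The normals of all triangles with a vertex in $Q$ differ by $\lesssim\theta$.
\item[(c)] For a constant $C_3$, either $S_Q\le C_3$ or $S_Q^2w^4\le C\|u\|_Q^2$.
\end{itemize}
\end{lemma}
\begin{proof}
We use the random path method from the theory of electrical networks. Given $z,z'\in Q$, join both by segments to a uniform point of a disc of radius $cw$ in $Q^\circ$. Mark the endpoints, and points at spacing $D$ along each segment. The expected number of marks within $2C_1D$ of $X_i$ is at most
\[
\frac{CD}{D+|X_i-z|}+\frac{CD}{D+|X_i-z'|}.
\]
The squares of these numbers sum to $\lesssim nD^2\lesssim1$. By the Cauchy--Schwarz inequality, there is a chain $(z_j)$ from $z$ to $z'$, with steps at most $D$, such that $\sum_j\omega(z_j)\lesssim\theta$. It lies in $Q$, and in $Q^\circ$ if $z$ and $z'$ do. Part (b) now follows from \eqref{eq:osc}, since each mark is within $D$ of a sample point.

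For a chain in $Q^\circ$, compare the expansions of Lemma \ref{lem:local} at $z_j$ and $z_{j+1}$ on $B(z_j,D)$. This gives
\[
|G(z_j)-G(z_{j+1})|\lesssim\omega(z_j)S(z_j)+\omega(z_{j+1})S(z_{j+1}).
\]
Hence $S$ changes by at most a factor $2$ along the chain, and $|G(z')-G(z)|\lesssim\theta S(z)$. Fix $z\in Q^\circ$ and let $A(x)=F(z)+G(z)\cdot(x-z)$. Adding $O(w/D)$ local expansions along $[z,x]$ proves (a).

For (c), choose two discs in $Q^\circ$ with radii comparable to $w$, separated by $cw$ in the direction of $\nabla A$. If $S_Q$ exceeds a large constant, then (a) and the Lipschitz continuity of $f$ show that every $u_i$ in one disc exceeds every $u_i$ in the other by $cS_Qw$. Thus $|u_i|\ge cS_Qw/2$ throughout one disc, which contains at least $cnw^2$ points.
\end{proof}

\subsection{Smooth and Noiseless Case}
We first build an approximation that is exactly planar along each of $k$ boundary arcs. Let $\zeta:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$.

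\begin{lemma}\label{lem:facet}
For each integer $3\le k\le n^{1/5}$ there is a deterministic function $g_k$ with $R(g_k)\lesssim k$ and $\|g_k-f\|_n^2\lesssim k^{-17/3}$.
\end{lemma}
\begin{proof}
Divide $\partial K$ into $k$ arcs of equal length, and call their endpoints knots. Let $d_j$ be the distance to the $j$th arc and $\nu$ the distance to the set of knots. Put $w=k^{-5/3}$ and $\mu=\min(w,\nu)$.

Off any closed set, the distance $\Delta$ to it is comparable to a smooth function $\tilde\Delta$ whose derivatives of order $m$ are $O(\Delta^{1-m})$ \citep[Chapter VI, Theorem 2]{Stein}. Away from the knots let $\chi_j=\zeta(C\tilde d_j/w)\,\zeta(C\tilde d_j/\tilde\nu)$, with $C$ large. Then $\chi_j=1$ on the open set $U_j=\{d_j<c_1\mu\}$, it vanishes outside $\{d_j\le c_2\mu\}$, and its derivatives of order $m\le2$ are $O(\mu^{-m})$. Here $c_2$ can be made as small as we wish.

On $\partial K$, arc distance and Euclidean distance are comparable. A point within $c_2\nu$ of two different arcs is therefore within $Cc_2\nu$ of a knot. For small $c_2$, the supports of the $\chi_j$ are thus disjoint away from the knots. The same comparison shows that each point in the support of $\chi_j$ is within $C\nu$ of an endpoint of the $j$th arc.

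Take the tangent plane of $f$ at one endpoint of this arc, and tilt it along the chord until it agrees with $f$ at the other. Call the result $A_j$. On the support of $\chi_j$ we have $\nu\le C/k$, $|\nabla(A_j-f)|\le C/k$ and $|A_j-f|\le C\nu/k$. Define
\[
g_k=f+\sum_j\chi_j(A_j-f).
\]
Then $|g_k-f|\le Ck^{-2}I(d\le w)$, which gives the error bound. Also
\begin{equation}\label{eq:hess}
\|\nabla^2g_k\|\le C\{1+k^{-2}w^{-2}I(d\le w)+(k\nu)^{-1}\}.
\end{equation}

By Lemma \ref{lem:mesh}(d), the triangles that come within $C\rho$ of a knot have $\lesssim k$ vertices, each with $r_i\le2$. Consider any other vertex $X_i$. If $d(X_i)<\rho$, the union of its triangles is a connected subset of $\{d<2\rho,\ \nu>C\rho\}\subset\bigcup_jU_j$. It lies in a single $U_j$, where $g_k$ is affine, so $r_i=0$. If $d(X_i)\ge\rho$, all its triangles are inner. By \eqref{eq:circ}, \eqref{eq:rup} and \eqref{eq:hess}, these vertices contribute at most
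\[
C\rho^2\sum_{i:\,\nu(X_i)>C\rho}\{1+k^{-4}w^{-4}I(d(X_i)\le2w)+(k\nu(X_i))^{-2}\}
\lesssim1+k^{-4}w^{-3}+k^{-1}\lesssim k.\qedhere
\]
\end{proof}

\begin{theorem}[Price of a Straight Side]\label{thm:price}
If $(K,f)$ is locking, then for all $1\le k\le n^{1/5}$,
\[
\min\{\|\bPsi-f\|_n^2:\ R(\bPsi)\le k\}\approx k^{-17/3}.
\]
\end{theorem}
The proof of the lower bound has three parts. We find a long edge in a patch of small curvature, show that $F$ stays nearly affine from this edge down to depth $\rho$, and then bound how quickly it can return to $f$.
\begin{proof}
The upper bound follows from Lemma \ref{lem:facet} with $\lfloor k/L^C\rfloor$ arcs, or from $\bPsi=0$ if this number is less than $3$.

For the lower bound, use coordinates $(s,t)$ in which $K\subset\{t\ge0\}$ and the segment lies on $t=0$. In its relative interior fix a closed interval $J$ on which $|f_{ss}|\ge c$. Near $J$, the depth equals $t$. Let $\theta=L^{-C'}$, with $C'$ to be chosen, and put $a=\theta^2/k$ and $w=a^{5/3}$. Note that $\rho/a^2\lesssim n^{-1/10}$.

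Suppose that $R(\bPsi)\le k$. Place at least $c/a$ patches of radius $10a$ with centers $50a$ apart on $J$. By averaging, one of them, which we center at the origin, satisfies
\[
R(Q)\le C\theta^2,\qquad \|u\|_Q^2\le Ca\delta^2 .
\]
It suffices to prove that $\|u\|_Q^2\gtrsim a^{20/3}$. This follows from Lemma \ref{lem:patch}(c) if $S_Q>C_3$. Otherwise, parts (a) and (b) of that lemma give
\begin{equation}\label{eq:lip}
|G_T|\le C\quad\text{for every triangle with a vertex in }Q.
\end{equation}

\emph{A long edge.} Put $t_0=\rho^2/a$ and $H=a^2/t_0$. For $|s|\le3a$, the rectangle $[s-a,s+a]\times[0,t_0]$ contains a sample point. The sample point $(s',t')$ nearest to $(s,-H)$ therefore satisfies
\[
(s-s')^2+2Ht'\le a^2+2Ht_0+t_0^2\le4a^2 .
\]
As $s$ increases from $-3a$ to $3a$, this nearest point moves along edges from $\{s'\le-a\}$ to $\{s'\ge a\}$. It stays in $[-5a,5a]\times[0,2t_0]$, which contains $O(L)$ sample points. Hence this rectangle contains an edge $e$ whose projection $I$ on the $s$-axis has length $|I|\ge ca/L$. Write $e$ as $t=t_e(s)$, $s\in I$.

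\emph{From the edge to depth $\rho$.} We claim that every triangle $T$ containing a point $(s,t)$ with $s\in I$ and $t_e(s)<t\le\rho$ has a vertex in $Q$. If not, $T$ is outer. Its deepest point with abscissa $s$ lies on an edge $e'$ with both endpoints outside $Q$. Thus $e'$ spans $[-9a,9a]$ at depth less than $\rho$. It cannot meet $e$, so it passes strictly deeper than an endpoint $x$ of $e$. There is a sample point of depth greater than $\rho$ within $3\rho$ of $x$. The direct path from $x$ to this point must meet $e'$ away from the endpoints of $e'$, which is impossible. This proves the claim.

By \eqref{eq:lip}, $F(s,\rho)=F(s,t_e(s))+O(\rho)$ on $I$, and $F(s,t_e(s))$ is affine in $s$. Since $|f_{ss}|\ge c$, any affine function differs from $f(s,0)$ by at least $c|I|^2$ on half of $I$. Consequently $U=F-f$ satisfies
\begin{equation}\label{eq:trace}
|U(s,\rho)|\ge c|I|^2\quad\text{on a subset of $I$ of measure at least }|I|/2.
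\end{equation}

\emph{From depth $\rho$ to depth $\rho+w$.} Let $\Omega=I\times[\rho,\rho+w]$, and let $v(s)$ be the total variation of $F_t(s,\cdot)$ on $[\rho,\rho+w]$. There are $\lesssim naw$ edges meeting $\Omega$, each of length at most $\rho$. By \eqref{eq:lip}, the jump of $\nabla F$ across such an edge is $\lesssim\sqrt{r_i}$ for an endpoint $X_i$. The Cauchy--Schwarz inequality yields
\[
\int_Iv(s)\,ds\lesssim\rho\sqrt{naw}\sqrt{R(Q)}\lesssim\theta\sqrt{aw}.
\]
On a set of measure at least $|I|/4$, both \eqref{eq:trace} and $v(s)\lesssim\theta\sqrt{w/a}$ therefore hold. For such $s$, the function $U(s,\cdot)$ differs from its right tangent at $\rho$ by at most $wv(s)+Cw^2\lesssim\theta a^2$. The power of $L$ hidden here does not depend on $C'$, so we may choose $C'$ to make this $o(|I|^2)$. An affine function with value $b$ at an endpoint of an interval has mean square at least $b^2/4$ on it. Hence
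\[
\int_\Omega U^2\ge c|I|^5w\gtrsim a^{20/3}.
\]
On the other hand, each triangle meeting $\Omega$ has area at most $\rho^2$, and on it $|U|\le\max_{\rm vertices}|u_i|+C\rho^2$. Thus $\int_\Omega U^2\lesssim\|u\|_Q^2+\rho^4aw$. The last term is negligible, and the proof is complete.
\end{proof}

On a disc, the convex hull has many vertices, and no long triangle passes over any of them. The fit can bend at these vertices almost for free.

\begin{lemma}\label{lem:disc}
Let $K$ be the unit disc, or a polygon on each side of which $f$ is affine. There is a function $g$, depending on the design but not on the noise, with $R(g)\lesssim1$ and $\|g-f\|_n\lesssim n^{-2/3}$.
\end{lemma}
\begin{proof}
Let $e_T=\max_{X_i\in T}|G_T(g)-\nabla f(X_i)|$. By \eqref{eq:rup}, it is enough to make $\sum_T\min(1,e_T^2)\lesssim1$. We first show that
\begin{equation}\label{eq:outer}
\sum_{T\ \rm outer}\big[\ell_T+\min\{1,(nh_T)^{-1}\}\big]\lesssim1.
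\end{equation}
Each vertex of $T$ lies on an edge of length at least $\ell_T/2$. If $T$ is outer, its vertices therefore have depth at most $\min(\rho,2\rho^2/\ell_T)$. Call a pair $x,y$ shallow if both depths are at most $\min(\rho,2\rho^2/|x-y|)$. By \eqref{eq:layer}, the expected sum of $|x-y|$ over shallow pairs of sample points is $O(n^2\rho^4)$ for $|x-y|\le\rho$, and also for each larger dyadic range. The longest edge of an outer triangle is a shallow pair, and the third vertex projects onto it. Given the pair, the sum of $\min\{1,(nh)^{-1}\}$ over all sample points projecting onto it, where $h$ is the distance to it, has mean $O(L|x-y|)$. Markov's inequality proves \eqref{eq:outer}.

There are $\lesssim\sqrt n$ outer triangles. Thus those satisfying
\begin{equation}\label{eq:harmless}
e_T\lesssim(nh_T)^{-1}+\ell_T+n^{-1/3}
\end{equation}
contribute $\lesssim1$ in total.

\emph{Polygon.} Take $g=f$. Inner triangles have $e_T\le C\rho$ by \eqref{eq:circ}, and $\lesssim1$ triangles come within $C\rho$ of a corner. Any other outer triangle lies along a single side. Take the tangent plane of $f$ at the projection of one of its vertices on that side. At a vertex of depth $t$, this plane differs from $f$ by $O(t\ell_T+t^2)=O(\rho^2)$. Now \eqref{eq:grad} gives \eqref{eq:harmless}.

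\emph{Disc.} The midpoint of an edge $e$ has depth at least $|e|^2/8$, so $|e|\le\ell:=2\rho^{2/3}\approx n^{-1/3}$. A hull vertex of depth $t$ cuts off an empty cap of area at least $ct^{3/2}$, so $t\le C\ell^2$. The rays from the origin through the hull vertices divide $K$ into sectors of angle $O(\ell)$.

Let $\tau(\vartheta)$ be the unit tangent to the circle at polar angle $\vartheta$. On each sector solve $\xi''=-\tau^\top\nabla^2f\,\tau$ along its arc, with $\xi=0$ at both ends. Put $g=f+b$, where $b=\xi(\vartheta)\zeta(d/\ell)$. Then $|b|\le C\ell^2$ and ${\rm Lip}(b)\le C\ell$. In each sector $g$ has bounded second derivatives, and $\tau^\top\nabla^2g\,\tau=0$ on the arc. We distinguish three kinds of triangles.

(i) Let $T$ be inner. By \eqref{eq:grad} and \eqref{eq:circ}, $e_T\le C\rho+C\ell\rho/\ell_T$. The second term is needed only if a vertex has depth at most $\ell$. The expected sum of $(\rho/{\rm diameter})^2$ over all triples of diameter at most $\rho$ with such a vertex is at most $Cn^3\ell\int_0^\rho(\rho/t)^2t^3dt\lesssim n\ell$. By Markov's inequality the contribution is $\lesssim n\rho^2+n\ell^3\lesssim1$.

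(ii) Let $T$ be outer and contained in one closed sector. Let $x_0$ be the radial projection of one of its vertices on the circle. The derivative of $\nabla g$ along the arc is normal to the circle, so $\{\nabla g(x)-\nabla g(x_0)\}\cdot\tau(x)=O(|x-x_0|^2)$ on the arc. Integrating along the arc and then inward shows that, at a vertex of depth $t$, $g$ differs from its tangent plane at $x_0$ by $O(\ell_T^3+t\ell_T+t^2)=O(\rho^2)$. Again \eqref{eq:harmless} holds.

(iii) For any other outer $T$, the ray through some hull vertex $x$ crosses the relative interior of an edge of $T$ at a point $z$, with $1-\rho<|z|\le|x|$. Let $B(o,r)$ be the circumdisc of $T$, and suppose that $r>3\rho$. Lemma \ref{lem:mesh}(b) gives $|o|\ge r+1-\rho$. Since $|o-z|<r$,
\[
2\,o\cdot z>|o|^2-r^2+|z|^2\ge2(1-\rho)(1+2\rho)\ge2 .
\]
The distance to $o$ thus decreases along the ray from $z$ to $x$, which puts $x$ in an empty disc. Hence $r\le3\rho$ and $T\subset B(x,7\rho)$.

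It follows that $e_T\le C\rho+C\ell/\sin\alpha$ for any angle $\alpha$ of $T$. We take the angle at $x$ if $x$ is a vertex of $T$. Sum $\min(1,\ell/\sin\alpha)$ over all sample points $x$ of depth at most $C\ell^2$ and all triples in $B(x,7\rho)$. Integrating first over a point of the triple other than the apex of $\alpha$ shows that the mean is $\lesssim n\ell^2\int_0^\pi\min(1,\ell/\sin\alpha)\,d\alpha\lesssim n\ell^3\lesssim1$. Markov's inequality finishes the proof.
\end{proof}

\subsection{Regularized Estimates}
The penalty is bounded and nonconvex, so we control the noise term directly. The third term below accounts for steep parts of the fit near $\partial K$.

\begin{lemma}\label{lem:noise}
For all $\bPsi$ and all $S\ge1$, with $E=1+R(\bPsi)$,
\[
|\langle\eps,u\rangle_n|\lesssim
\frac{\delta^{1/2}E^{1/4}}{\sqrt n}+\frac{S\delta E^{1/2}}{\sqrt n}
+\frac{\delta}{n^{1/4}}\min\Big\{1,\frac{\delta^{1/4}E^{3/8}}{S^{1/4}}\Big\}+\frac Sn .
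\]
\end{lemma}
\begin{proof}
We may assume that $S\ge C_3$. Using only the design, assign to each $i$ a sample point $X_{\pi(i)}\in K^\circ$ within $C_1D$ of $X_i$, with $\pi(i)=i$ if $X_i\in K^\circ$. Each index has $\lesssim1$ preimages. Hence $\tilde u_i=u_{\pi(i)}$ satisfies $\|\tilde u\|_n\lesssim\delta$.

\emph{An adaptive partition.} We follow the subdivision scheme of \citet{BS}. To each dyadic square meeting $K$, of side $w\in(C_2D,1/2]$, attach a patch $Q$ of radius $2w$ centered in the square. Let $k\ge k_0=L^CE$, so that $\theta=\sqrt{E/k}$ is small. Starting from side $1/2$, split a square of side $w>C_2D$ whenever $w>k^{-1/2}$ or $R(Q)>\theta^2$. The doubled patches of one generation have bounded overlap, and there are $O(L)$ generations. We end with $\lesssim k$ squares. Call them \emph{tiny} if their side is at most $C_2D$, and \emph{regular} otherwise. A tiny square contains $\lesssim1$ points. Lemma \ref{lem:patch} applies to the patches of the regular squares, and these satisfy $\sum_Q\|u\|_Q^2\lesssim\delta^2$.

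\emph{The term $\langle\eps,\tilde u\rangle_n$.} Form a dictionary of $O(n)$ vectors by evaluating the following functions at $(X_{\pi(i)})_{i\le n}$: the indicators of sample points, and the restrictions of $1,x_1,x_2$ to dyadic squares of side between $D$ and $1/2$. A chi-square tail bound and a union bound show that, for every $m$, every combination $v$ of $m$ dictionary vectors has $|\langle\eps,v\rangle_n|\lesssim\sqrt{m/n}\,\|v\|_n$.

Let $a_m$ be the error of the best $m$-term approximation to $\tilde u$. On $K^\circ$, fit $u$ exactly in the tiny squares. In a regular square of side $w_Q$, use the affine function of Lemma \ref{lem:patch} minus a tangent plane of $f$. This takes $\lesssim k$ terms. By parts (a) and (c) of that lemma, the squared error is
\[
\lesssim\sum_Q(\theta^2S_Q^2w_Q^4+w_Q^6)\lesssim\theta^2(k^{-1}+\delta^2)+k^{-2}.
\]
Therefore $a_m^2\lesssim E/m^2+E\delta^2/m$ for all $m\ge1$, the range $m\lesssim E$ being covered by $a_m\lesssim\delta$. Combining the two bounds gives $ma_m^2\lesssim\delta\sqrt E+E\delta^2$. Telescope over $m=0,1,2,4,\ldots$, noting that $a_n=0$, to obtain
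\[
|\langle\eps,\tilde u\rangle_n|\lesssim n^{-1/2}(\delta^{1/2}E^{1/4}+\delta E^{1/2}).
\]

\emph{The term $\langle\eps,u-\tilde u\rangle_n$.} Only the $\lesssim\sqrt n$ points outside $K^\circ$ contribute. Use the partition with $k=k_0$. Call such a point exceptional if its square is tiny, if $S\omega(X_{\pi(i)})$ is not small, or if its square is regular with $S_Q>S$. Since $\sum_i\omega(X_{\pi(i)})^2\lesssim E$, the first two kinds number $\lesssim ES^2$. For squares of the third kind, H\"older's inequality and Lemma \ref{lem:patch}(c) give
\[
\sum w_Q\lesssim E^{3/4}\Big(\sum w_Q^4\Big)^{1/4}\lesssim E^{3/4}(\delta/S)^{1/2}.
\]
Each such square contains $\lesssim\sqrt n\,w_Q$ points outside $K^\circ$. The number of exceptional points is thus
\[
N\lesssim ES^2+\sqrt n\min\{1,E^{3/4}(\delta/S)^{1/2}\}.
\]
As $\max_i|\eps_i|\lesssim1$, they contribute $\lesssim\delta\sqrt{N/n}$.

For any other $X_i\notin K^\circ$, the point $z=X_{\pi(i)}$ lies in $Q^\circ$. By Lemma \ref{lem:patch}(a), some triangle meeting $B(z,D)$ has a normal with last coordinate at least $c/S$. By \eqref{eq:osc}, every triangle with a vertex in $B(z,C_1D)$ then has $|G_T|\le CS$. The direct path from $X_i$ to $z$ gives $|u_i-\tilde u_i|\lesssim S/\sqrt n$. These points contribute $\lesssim S/n$.
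\end{proof}

From now on $u$ and $\delta$ refer to $\hat\bPsi_\lambda$, and we write
\[
\lambda_*=n^{7/27},\qquad P=\frac\lambda n\{1+R(\hat\bPsi_\lambda)\},\qquad V=(n\lambda)^{-1/2}.
\]

\begin{theorem}\label{thm:upper}
Let $\lambda_*\le\lambda\le n$. For every $K$ and $f$,
\[
\|\hat\bPsi_\lambda-f\|_n^2\lesssim(\lambda/n)^{17/20},\qquad R(\hat\bPsi_\lambda)\lesssim(n/\lambda)^{3/20}.
\]
In the two cases of Lemma \ref{lem:disc}, $\|\hat\bPsi_\lambda-f\|_n^2\lesssim\lambda/n+(n\lambda)^{-1/2}$, which is of order $n^{-2/3}$ at $\lambda=n^{1/3}$.
\end{theorem}
\begin{proof}
Let first $\sigma^2/8\le\lambda\le n$. The at most $n$ functions of Lemmas \ref{lem:facet} and \ref{lem:disc} are independent of the noise, so each satisfies $|\langle\eps,g-f\rangle_n|\lesssim n^{-1}+\|g-f\|_n^2$. Comparing $\hat\bPsi_\lambda$ with $g_k$, for $k=3\lceil(n/\lambda)^{3/20}\rceil$, gives
\begin{equation}\label{eq:basic}
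\delta^2+P\le2\langle\eps,u\rangle_n+L^CW,\qquad W=(\lambda/n)^{17/20}.
\end{equation}
In the cases of Lemma \ref{lem:disc}, we may take $W=\lambda/n$ instead. For $1\le\Lambda\le\max(1,\sqrt\lambda)$, Lemma \ref{lem:noise} with $S=\max(1,\sqrt\lambda)/\Lambda$ gives
\begin{equation}\label{eq:noise}
|\langle\eps,u\rangle_n|\lesssim V^{1/2}\delta^{1/2}P^{1/4}+\frac{\delta P^{1/2}}{\Lambda}
+\min\Big\{\frac{\delta}{n^{1/4}},\ \Lambda^{1/4}\Big(\frac{n^{1/4}}{\lambda}\Big)^{1/2}\delta^{5/4}P^{3/8}\Big\}+W.
\end{equation}
Now let $\lambda\ge\lambda_*$, and let $\Lambda$ be a large power of $L$. Both $\delta P^{1/2}$ and $\delta^{5/4}P^{3/8}$ are at most $\delta^2+P$, and $n^{1/4}/\lambda\le n^{-1/108}$. The second and third terms can therefore be absorbed into the left side of \eqref{eq:basic}. The first is at most $V^{1/2}(\delta^2+P)^{1/2}$. We conclude that $\delta^2+P\lesssim W+V$. Finally, $V\le(\lambda/n)^{17/20}$ for $\lambda\ge\lambda_*$.
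\end{proof}

\begin{theorem}[Exact Rate]\label{thm:lower}
Let $(K,f)$ be locking. For $\lambda_*\le\lambda\le n$,
\[
\|\hat\bPsi_\lambda-f\|_n^2\approx(\lambda/n)^{17/20}.
\]
For every $\lambda\ge0$ and every minimizer, $\|\hat\bPsi_\lambda-f\|_n^2\gtrsim n^{-17/27}$. Consequently,
\[
\inf_{\lambda\ge0}\|\hat\bPsi_\lambda-f\|_n^2\approx n^{-17/27}.
\]
\end{theorem}
\begin{proof}
For $\lambda_*\le\lambda\le n$, insert the curvature bound of Theorem \ref{thm:upper} into Theorem \ref{thm:price}. For $\lambda>n$, adding the two minimality inequalities gives $R(\hat\bPsi_\lambda)\le R(\hat\bPsi_n)\lesssim1$, so $\delta\gtrsim1$ by Theorem \ref{thm:price}. For $\lambda\le\sigma^2/8$, comparison with $\bPsi=y$ gives $\|y-\hat\bPsi_\lambda\|_n^2\le2\lambda$, so $\delta\ge\|\eps\|_n-\sigma/2\ge\sigma/4$.

It remains to treat $\sigma^2/8\le\lambda\le\lambda_*$. Put
\[
\delta_*^2=n^{-17/27},\qquad\gamma=\lambda_*/\lambda\ge1,\qquad\beta=\delta^2/\delta_*^2 .
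\]
We may assume that $\beta\le1$, and must show that $\beta\gtrsim1$. Combine \eqref{eq:basic} with \eqref{eq:noise} for $\Lambda=1$, and solve for $P$. Since $W\le\delta_*^2$ and $n^{1/4}/\lambda\le\gamma$,
\[
P\lesssim\delta_*^2+(V\delta)^{2/3}+\min\{n^{-1/4}\delta,\ \gamma^{4/5}\delta^2\}.
\]
Now $V=\gamma^{1/2}\delta_*^2\le Cn^{-1/2}$, which gives the two bounds
\begin{equation}\label{eq:P}
P\lesssim\delta_*^2(1+\gamma\beta^{1/3}),\qquad P\lesssim n^{-44/81}.
\end{equation}

We test minimality in a direction correlated with the noise. Let $a=n^{-5/27}$, so that $a^4=\lambda_*/n$. In a fixed closed disc interior to $K$, place at least $ca^{-2}$ bumps $\phi_j(x)=\zeta(|x-z_j|/a)$ with disjoint supports. Given the design, the variables $\langle\eps,\phi_j\rangle_n$ are independent centered Gaussians with variances at least $ca^2/n$. Let $v=\sum_j{\rm sign}(\langle\eps,\phi_j\rangle_n)\phi_j$. By the law of large numbers and the construction,
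\[
\langle\eps,v\rangle_n\ge\frac{c}{a\sqrt n}=c\delta_*,\qquad |v|\le1,\qquad|\nabla v|\le C/a,\qquad\|\nabla^2v\|\le C/a^2 .
\]
For every triangle $T$ with vertex $X_i$, we have $|G_T(v)-\nabla v(X_i)|\le C\rho/a^2$. This follows from \eqref{eq:circ} if $T$ is inner, and both vectors vanish if $T$ is outer.

For $|q|\le1/2$, the map $\bn(G)\mapsto\bn(G+q)$ is the linear map $(x',x_3)\mapsto(x'-x_3q,x_3)$ followed by normalization. It is therefore $(1+C|q|)$-Lipschitz. Apply this at $X_i$ with $q=\tau\nabla v(X_i)$, and use Minkowski's inequality in \eqref{eq:ri}. For all sufficiently small $\tau>0$,
\[
\sqrt{R(\hat\bPsi_\lambda+\tau v)}\le(1+C\tau/a)\sqrt{R(\hat\bPsi_\lambda)}+C\tau\sqrt n\,\rho/a^2 .
\]
Letting $\tau\downarrow0$ in the minimality inequality yields
\[
2\langle\eps-u,v\rangle_n\le L^C\frac\lambda n\Big\{\frac{R(\hat\bPsi_\lambda)}{a}+\frac{R(\hat\bPsi_\lambda)^{1/2}}{a^2}\Big\},
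\quad\text{so}\quad
\delta_*\lesssim\delta+\frac Pa+\sqrt{\frac P\gamma}.
\]
By the second bound in \eqref{eq:P}, $P/a\lesssim n^{-29/81}$, which is polynomially smaller than $\delta_*=n^{-17/54}$. The first bound then gives $1\lesssim\beta^{1/3}+\gamma^{-1}$. Hence either $\beta\gtrsim1$ or $\gamma\lesssim1$. In the latter case $P\lesssim\delta_*^2$, so $R(\hat\bPsi_\lambda)\lesssim n\delta_*^2/\lambda_*=n^{1/9}$. Theorem \ref{thm:price} then gives $\delta^2\gtrsim n^{-17/27}$ as well.
\end{proof}

\begin{corollary}[Polygon--Circle Paradox]
Let $f(x)=\|x\|^2$. The smallest squared error of the DTL over all $\lambda$ is $\lesssim n^{-2/3}$ on the unit disc, and $\approx n^{-17/27}$ on every fixed convex polygon.
\end{corollary}
\begin{proof}
The function is affine on no segment. Apply Theorems \ref{thm:upper} and \ref{thm:lower}.
\end{proof}

\section{Comparisons of Statistical Learners}
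The minimax rate for twice differentiable functions of two variables is $n^{-2/3}$ \citep{Stone}. Affine least squares on the cells of a grid of side $n^{-1/6}$ attains it in-sample for every $K$. The loss in Theorem \ref{thm:lower} is therefore a property of the DTL and not of the estimation problem. Smoothing splines also have a boundary bias \citep{RR}, but it only limits what can be gained from extra smoothness. The DTL falls short of the $C^2$ rate for a fixed quadratic polynomial.

\citet{LY} state an error bound for their regularized estimate under a restricted strong convexity assumption, without a rate in $n$. We have not used their theorems. The unregularized interpolant was analyzed by \citet{BHM}. Convex penalties on the jumps of the gradient over a triangulation were proposed by \citet{KM} and \citet{PGU}. For first-order convex penalties on random meshes and graphs, minimax rates are known: see \citet{HGT} for total variation on the Voronoi diagram, up to logarithms, and \citet{GBT} for Laplacian smoothing in low dimensions. Theorem \ref{thm:lower} shows that the corresponding statement for the DTL fails on the square.

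The penalty $R$ is a close relative of the discrete bending energy of \citet{SN}. \citet{GO} prove that a weighted version of that energy converges to the Willmore energy. They assume uniformly regular triangles and uniformly bounded slopes. Neither assumption is available here. Lemma \ref{lem:local} takes the place of the slope bound, and the failure of regularity along a side produces Theorem \ref{thm:price}.

\section{Discussion}
We have determined the best rate of the planar DTL, up to logarithms, whenever the feature space has a straight side along which the regression function bends. The lower bound holds for all $\lambda$ at once, so no data-driven tuning rule avoids it. The proof locates the cause in the thin boundary triangles, which count as much in $R$ as any others. This suggests removing or down-weighting them in practice.

Our results concern global minimizers and the in-sample loss. They do not describe the local minimizers that a gradient method may return. It remains open which exponents occur for strictly convex boundaries whose curvature vanishes at some points, and what replaces $17/27$ on the cube in dimension three and higher.

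\begin{thebibliography}{99}
\bibitem[Babu\v{s}ka and Pitk\"aranta(1990)]{BP} Babu\v{s}ka, I. and Pitk\"aranta, J. (1990). The plate paradox for hard and soft simple support. \emph{SIAM J. Math. Anal.} 21, 551--576.
\bibitem[Belkin et~al.(2018)]{BHM} Belkin, M., Hsu, D. and Mitra, P. (2018). Overfitting or perfect fitting? Risk bounds for classification and regression rules that interpolate. \emph{Advances in Neural Information Processing Systems} 31.
\bibitem[Bern et~al.(1991)]{BEY} Bern, M., Eppstein, D. and Yao, F. (1991). The expected extremes in a Delaunay triangulation. \emph{Internat. J. Comput. Geom. Appl.} 1, 79--91.
\bibitem[Birman and Solomyak(1967)]{BS} Birman, M. S. and Solomyak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Math. USSR-Sb.} 2, 295--317.
\bibitem[Boucheron et~al.(2005)]{BBL} Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9, 323--375.
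\bibitem[Dobkin et~al.(1990)]{DFS} Dobkin, D. P., Friedman, S. J. and Supowit, K. J. (1990). Delaunay graphs are almost as good as complete graphs. \emph{Discrete Comput. Geom.} 5, 399--407.
\bibitem[Gladbach and Olbermann(2020)]{GO} Gladbach, P. and Olbermann, H. (2020). Approximation of the Willmore energy by a discrete geometry model. arXiv:2007.10742.
\bibitem[Green et~al.(2021)]{GBT} Green, A., Balakrishnan, S. and Tibshirani, R. J. (2021). Minimax optimal regression over Sobolev spaces via Laplacian regularization on neighborhood graphs. arXiv:2106.01529.
\bibitem[Hu et~al.(2022)]{HGT} Hu, A. J., Green, A. and Tibshirani, R. J. (2022). The Voronoigram: minimax estimation of bounded variation functions from scattered data. arXiv:2212.14514.
\bibitem[Koenker and Mizera(2004)]{KM} Koenker, R. and Mizera, I. (2004). Penalized triograms: total variation regularization for bivariate smoothing. \emph{J. R. Stat. Soc. B} 66, 145--163.
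\bibitem[Liu and Yin(2019)]{LY} Liu, Y. and Yin, G. (2019). Nonparametric functional approximation with Delaunay triangulation. arXiv:1906.00350.
\bibitem[Pourya et~al.(2023)]{PGU} Pourya, M., Goujon, A. and Unser, M. (2023). Delaunay-triangulation-based learning with Hessian total-variation regularization. \emph{IEEE Open J. Signal Process.} 4. arXiv:2208.07787.
\bibitem[Rice and Rosenblatt(1983)]{RR} Rice, J. and Rosenblatt, M. (1983). Smoothing splines: regression, derivatives and deconvolution. \emph{Ann. Statist.} 11, 141--156.
\bibitem[Seung and Nelson(1988)]{SN} Seung, H. S. and Nelson, D. R. (1988). Defects in flexible membranes with crystalline order. \emph{Phys. Rev. A} 38, 1005--1018.
\bibitem[Stein(1970)]{Stein} Stein, E. M. (1970). \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press.
\bibitem[Stone(1982)]{Stone} Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1040--1053.
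\end{thebibliography}
\end{document}
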